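# Separating Correlated Categories of Unknown Geometry in a Multiplex Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex social network is the unlabeled union of several small-world graphs, each generated from its own latent space, or "category." Abraham, Chechik, Kempe and Slivkins showed that the categories can be reconstructed with constant distortion when they are Euclidean, have near-uniform density, and are locally almost disjoint everywhere. They asked whether unknown host spaces can be handled, and conjectured that local violations of disjointness need only cause local errors.

We answer both questions positively. Our algorithm runs in polynomial time at polylogarithmic degree, and knows nothing about the host spaces except a doubling constant. They may be hierarchies, fractals, or point sets of non-uniform density, and they may be arbitrarily correlated. Given their number, the algorithm never confuses two categories, and it reconstructs each one wherever a small constant fraction of the nodes have distinguishable circles of friends. In particular, suppose that an adversary chooses the spaces and all positions, and any constant fraction of the nodes is then shuffled at random. Then all distances in all categories are recovered with constant distortion, including those between unshuffled nodes.

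## 1. Introduction

People form ties for several reasons at once: they live nearby, work together, or belong to the same family. A social network records the ties and omits the reasons. Abraham, Chechik, Kempe and Slivkins [1] proved that the reasons can nevertheless be recovered. From the union of $K$ small-world graphs, their Amoeba algorithm reconstructs all $K$ latent metrics with constant distortion.

That result rests on two assumptions. The first is that each category is a Euclidean torus of known dimension and near-uniform density. Occupation and kinship look more like hierarchies [23], and populations are far from uniform. The second is *Local Category-Disjointness*: any two small balls from different categories share $O(\log n)$ nodes. One company town violates it, and the layers of real multiplex networks are known to be geometrically correlated [16].

The authors of [1] list unknown host spaces as perhaps their most important open problem. They also ask how far disjointness can be weakened, and conjecture that isolated violations need not corrupt the rest of the reconstruction.

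Both assumptions are essential to the Amoeba approach, which grows a category along short edges. In a hierarchy, the short edges form small disconnected blocks, so growth stops at once. Where two categories agree, growth can pass from one into the other. This paper gives a different algorithm, which needs neither assumption.

### 1.1. An overview of the model

Without a known geometry, distance is naturally measured by population [15, 18]. The *rank distance* $g_i(u,v)$ is, roughly, the number of people who are at least as close to $u$ as $v$ is, in category $i$. In the Euclidean setting it is the $d$-th power of the distance, up to constants. We require only that doubling the radius of a ball multiplies its population by at most a constant.

Each pair is joined independently, with probability within a constant factor of $k/\min_i g_i(u,v)$. A node thus has about $k$ friends at each scale, and $O(k\log n)$ in total. The algorithm sees only the resulting graph.

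### 1.2. Algorithms and results

The following consequence of our main result is the easiest to state.

**Theorem 1.1 (informal).** *Let an adversary choose $K$ doubling spaces and the positions of all nodes in them. Choose a random $\alpha$ fraction of the nodes, for any constant $\alpha>0$, and shuffle their positions independently in each category. Suppose that degrees are $\Omega(\log^3 n)$, with a large enough constant. Then, with high probability, a polynomial-time algorithm recovers $g_i(u,v)$ for all $i,u,v$, with constant distortion and polylogarithmic additive error. It is not told the spaces, their number, or which nodes were shuffled.*

For example, the categories may coincide on 99% of the nodes, or may be interleaved there so as to mislead the algorithm.

The main result (Section 4) involves no random positions. Call a node *clean* if its circles of friends in different categories are not tied together by many short cycles. Call a ball *anchored* if a small constant fraction of its nodes is clean. The algorithm outputs partial distance functions, which we call *charts*, with two guarantees:

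- Each chart describes a single category and underestimates no distance by more than a constant factor, however the categories are correlated.
- Each connected family of anchored balls is captured by one chart.

If the categories are well mixed at the coarsest scales, the charts assemble into $K$ global estimates. The additive error at a node is then governed by the largest unanchored ball around *that node*. This dependence is optimal in the worst case (Section 7).

In the model of [1], we obtain their distortion guarantee at the same degree $O(\log^2 n)$, and we prove their conjecture on localized violations (Section 5).

The first stage of the algorithm also applies to general group structures [15], with no doubling or disjointness assumption. For every node and every $m$, it finds a list of $O(m)$ nodes that contains everyone within social distance $m$.

### 1.3. Discussion of the model

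1. Edge probabilities are specified only up to constant factors, which an adversary may choose pair by pair. So it does not matter whether categories combine by a union, a sum or a maximum. For the same reason, constant distortion is the best possible guarantee.
2. Our running time is polynomial, whereas that of [1] is near-linear. When all scales have to be examined, as in a hierarchy, we also need one more logarithmic factor in the degree.
3. We have not optimized the constants, and they are large.

## 2. Related work

### 2.1. Latent space reconstruction

The closest work is [1], whose problem we study. It builds on Kleinberg's small-world model [14] and on the minimum-distance model of Watts, Dodds and Newman [23].

Other guarantees that we know of concern a single latent space. Fraigniaud, Lebhar and Lotker [10] identify most long-range links of an augmented graph. Sarkar, Chakrabarti and Moore [21] analyze common-neighbor counts. Parthasarathy et al. [20] denoise a perturbed proximity graph under a doubling condition. Li et al. [17] treat block models and one-dimensional small worlds with one algorithm. Huang, Jiradilok and Mossel recover distances in manifolds [11] and in metric measure spaces [12]. None of these has to decide which space an edge came from.

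### 2.2. Overlapping communities and multiplex networks

Arora et al. [4] and Balcan et al. [5] find overlapping communities under gap conditions. Their output is a list of sets, which need not be organized into geometries. Kaiser et al. [13] separate multiplex layers by a learning heuristic that uses partial edge labels.

### 2.3. Techniques

Several of our ingredients have precedents. Denoising with one part of the edges and classifying with another is standard in spectral partitioning [19]. Counting three-hop paths is related to the Two-Ball Algorithm of [1]; path counts also underlie [7]. Ailon, Chen and Xu [2] peel off clusters by size, starting with the largest, whereas we peel off pairs, starting with the closest. Clean nodes play a role similar to that of anchor words in topic models [3, 8]. Theorem 1.1 is a smoothed analysis in the sense of [22].

## 3. Definitions and preliminaries

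The node set $V$ has size $n$, which is assumed large. Logarithms are binary. We fix a constant power of two $\beta\ge2$ and a parameter $k\le n^{1/3}$, typically polylogarithmic. A *scale* is a number $2^jk$ with $j\ge 0$ an integer. For a relation $H$ on $V$, write $H(u)=\{v:(u,v)\in H\}$.

### 3.1. A model for one social category

A *category* is a symmetric function $g_i:V\times V\to[k,n]$ with $g_i(u,u)=k$. With $B_i(u,m)=\{v:g_i(u,v)\le m\}$, we require

$$g_i(u,w)\le\beta\max\{g_i(u,v),g_i(v,w)\},\tag{1}$$

$$m/\beta\le |B_i(u,m)|\le\beta m\qquad (k\le m\le n).\tag{2}$$

The upper bound in (2) then holds for all $m>0$. Distances below $k$ are not distinguished; this is the additive error in Theorem 1.1. After clipping to $[k,n]$, each of the following is a category for some constant $\beta$:

- $\mathcal D(u,v)^d$, for a $d$-dimensional torus with metric $\mathcal D$ and near-uniform density, as in [1].
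- The number of leaves below the least common ancestor of $u$ and $v$, in a tree where each child has a constant fraction of its parent's leaves.
- The number of nodes within distance $\mathcal D(u,v)$ of $u$ or $v$, in any finite metric space whose counting measure is doubling. This gives rank-based friendship [18].

### 3.2. Multiple social categories

There are $K\le\beta$ categories on $V$, and $g=\min_i g_i$. Distinct nodes $u,v$ are joined independently, with a probability satisfying

$$\frac{k}{\beta\, g(u,v)}\le p_{uv}\le\frac{\beta k}{g(u,v)}.\tag{3}$$

The model of [1] is a special case, with $k=C_{\rm sg}k_{\rm sg}$ in their notation.

The first stage of our algorithm needs less structure. A symmetric function $g:V\times V\to[k,n]$ with $g(u,u)=k$ is a *social distance* if:

- **(Growth)** $|\{v:g(u,v)\le m\}|\le\beta m$ for all $u$ and $m$.
- **(Groups)** Any distinct $u,v$ lie in a set $R$ with $|R|\ge g(u,v)/\beta$ and $g\le\beta g(u,v)$ on $R\times R$.

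The minimum of $K\le\beta$ categories is a social distance with $\beta^2$ in place of $\beta$: take $R$ to be a ball. For another example, take a bounded number of laminar families, with arbitrary branching and imbalance, whose sets have at least $k$ members and include $V$. Let $g(u,v)$ be the size of the smallest set containing both nodes.

### 3.3. Clean nodes and anchored balls

A *labeled walk with steps at most $s$* consists of nodes $x_0,\dots,x_\ell$ and categories $c_1,\dots,c_\ell$ such that $g_{c_a}(x_{a-1},x_a)\le s$ for all $a$. Nodes may repeat, and the steps need not be edges of the graph. It is an *alternating cycle at $z$* if $x_0=x_\ell=z$, consecutive labels differ, and $c_\ell\ne c_1$.

**Definition 3.1.** Fix $\eta,\varepsilon\in(0,1]$. A node $z$ is *clean at scale $m$* if, for each $2\le\ell\le8$, there are at most $\varepsilon m^{\ell-1}$ alternating cycles at $z$ of length $\ell$ with steps at most $m/\varepsilon$. A ball $B_i(u,m)$ of scale $m$ is *anchored* if it contains at least $\eta m$ nodes that are clean at scale $m$.

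For $\ell=2$, cleanness says that the balls around $z$ in different categories overlap in a small fraction of their nodes. Sections 5 and 6 give simple sufficient conditions for it. Both notions depend only on the positions, and not on the edges.

We regard a ball as specified by its category, center and scale. Two anchored balls $B\subseteq B'$ of the same category are *adjacent* if their scales satisfy $m\le m'\le\beta m$. A family of anchored balls is *connected* if it is connected under this relation. Such a family can extend sideways, as in a torus, or through the scales, as in a hierarchy.

### 3.4. Input and output

The algorithm receives the graph, the numbers $\beta,\eta,k$, and the largest scale $m^*\le n$ to be examined. It outputs a list of *charts*. These are symmetric functions $\hat g:V\times V\to(0,\infty]$, where $\infty$ means that no estimate is offered.

### 3.5. Probability

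"With high probability" (w.h.p.) means with probability $1-n^{-a}$, for a constant $a$ large enough for all our union bounds. We use two standard inequalities.

**Chernoff bounds** (see [9]). If $\Sigma$ is a sum of independent variables in $[0,t]$, then w.h.p.
$$\tfrac12\mathbb E\Sigma-O(t\log n)\le\Sigma\le2\,\mathbb E\Sigma+O(t\log n).$$

**Spectral norm** (Bandeira and van Handel [6, Corollary 3.12 and Remark 3.13]). Let $E$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and in $[-1,1]$. If the variances in each row sum to at most $\sigma^2$, then w.h.p. $\|E\|=O(\sigma+\sqrt{\log n})$.

## 4. The main result

**Theorem 4.1.** *For all $\beta,\eta$ there are constants $\varepsilon,C>0$ and a polynomial-time algorithm with the following guarantee. Consider arbitrary categories, with $k\ge C\log n\cdot\log(2m^*/k)$. Assume that $K$ is given, or that at least one ball of scale at most $m^*$ is anchored. Then w.h.p. each output chart belongs to one category, in such a way that:*

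*(a) If $\hat g$ belongs to category $i$, then $g_i(u,v)\le C\hat g(u,v)$ for all $u,v$.*

*(b) For each connected family of anchored category-$i$ balls of scales at most $m^*$, some chart $\hat g$ belonging to $i$ satisfies $\hat g(u,v)\le m$ whenever $u,v$ lie in a scale-$m$ ball of the family.*

For a global statement, define the *resolution* $\rho_i(u)$ as the smallest scale $\rho$ such that $B_i(u,m)$ is anchored for all scales $\rho\le m\le m^*$.

**Theorem 4.2.** *In the same setting, suppose that $\rho_i(u)\le\varepsilon m^*$ for all $i,u$, and that any two balls of scale $\varepsilon m^*$ from different categories intersect. Then one can compute $K$ functions in polynomial time that w.h.p. satisfy, after renumbering,*
$$\frac{\min\{g_i(u,v),m^*\}}{C}\ \le\ \hat g_i(u,v)\ \le\ \max\bigl\{2g_i(u,v),\ \min\{\rho_i(u),\rho_i(v)\}\bigr\}$$
*for all $i,u,v$.*

The hypotheses of Theorem 4.2 involve only the top $O(1)$ scales. When $m^*=\Omega(n)$, the truncation at $m^*$ costs only a constant factor.

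### 4.1. Overview and intuition

At a large scale $m$, a node has about $k$ friends among $m$ candidates, so common neighbors are too rare to be useful. We instead estimate the number of three-step walks between two nodes, using a denoised matrix for the middle step. This *Three-Hop Test* works provided that the pairs at distance at most $m/\Lambda$ have been removed, for a large constant $\Lambda$.

The *peeling stage* supplies these pairs by running the test from the smallest scale upward. The danger is that each scale loses a constant factor. However, the test returns only $O(m\log^3\Lambda)$ partners per node. So the pairs removed before scale $m$ number only $O(m\log^3\Lambda/\Lambda)$ per node, and the losses do not compound.

The *tiling stage* separates the categories. A set that is a ball in two categories looks like any other ball, and following it would merge the two. We prevent this with a pigeonhole argument. If a node has $K$ friends with nearly disjoint surroundings, then these friends come from $K$ different categories, and the node's own balls must be nearly disjoint. This can be checked, and every clean node passes the check. Routing the Three-Hop Test through the certified nodes then locates the other nodes.

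**Batches.** The algorithm uses $J_0=O(\log(2m^*/k))$ batches of edges. Let $\delta\le1/2$ be a small constant, $J=\lceil J_0/\delta\rceil$, and $\kappa=k/J$. By the choice of $C$, we may assume that $\kappa/\log n$ exceeds any given constant. Give each edge an independent uniform label in $\{1,\dots,J\}$. Batch $t\le J_0$ consists of the edges with label $t$.

Call a pair *used* if it has appeared in an earlier batch. Given the earlier batches, pairs appear in batch $t$ independently. The probability is zero for a used pair. For any other pair of distinct nodes it is

$$\frac{p_{uv}/J}{1-(t-1)p_{uv}/J}\in\left[\frac{\kappa}{\beta g(u,v)},\ \frac{2\beta\kappa}{g(u,v)}\right].\tag{4}$$

### 4.2. The Three-Hop Test

In this subsection and the next, $g$ is any social distance, and the edges obey (3). For $Z\subseteq V$, define
$$W^Z_m(u,v)=\bigl|\{(w,w')\in Z^2:\ g(u,w),\,g(w,w'),\,g(w',v)\le m\}\bigr|.$$
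We omit $Z$ when $Z=V$.

> **Algorithm 1: the Three-Hop Test.**
>
> **Input.** A scale $m$, a set $Z\subseteq V$, and a symmetric relation $M$, called the *mask*.
>
> **Parameters.** $\theta\in(0,1]$ and a power of two $\Lambda$. Put $b=100\beta^3\Lambda$, $\tau_0=\theta/(2\beta^3)$ and $\xi=\tau_0/(272b)$.
>
> 1. Take two new batches and delete the pairs in $M$. Let $A_0,A_1$ be their adjacency matrices, divided by $\kappa$.
> 2. Among symmetric matrices with entries in $[0,b/m]$ and squared row norms at most $b/m$, find $X$ minimizing $\|X-A_0\|$ to within $\xi$.
> 3. For $u\ne v$, let $\hat\tau(u,v)=\sum_{w,w'\in Z\setminus\{u,v\}}A_1(u,w)X(w,w')A_1(w',v)$.
> 4. Return the relation $H$ consisting of the diagonal and all pairs with $\hat\tau\ge\tau_0/(8m)$.

Step 2 is a convex program, solvable to this accuracy in polynomial time. The relation $H$ is reflexive and symmetric.

**Lemma 4.3.** *Put $c=\theta/(25\beta^2)$. There are constants $C_1,\Lambda_0$, depending only on $\beta$ and $\theta$, with the following property. Let $\Lambda\ge\Lambda_0$ and $\delta\le c$, and let $\kappa/\log n$ be large enough in terms of $\beta,\theta,\Lambda$. Let $Z$ and $M$ be determined by earlier batches. Suppose that $M$ contains all pairs with $g\le m/\Lambda$, and that $|M(u)|\le cm$ for all $u$. Then w.h.p., for all $u\neq v$:*

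*(a) If $W^Z_m(u,v)\ge\theta m^2$, then $(u,v)\in H$.*

*(b) If $(u,v)\in H$, then $W^Z_{\Lambda m}(u,v)\ge m^2/\Lambda^4$.*

*(c) $|H(u)|\le C_1m\log^3\Lambda$.*

*Proof.* For $t=0,1$, let $P_t$ be the mean of $A_t$ given the batches before it. For each scale $s$, let $N_s$ be the matrix with entry $1/s$ where $g\le s$, and $0$ elsewhere. It is symmetric, its row sums are at most $\beta$, and its squared row norms are at most $\beta/s$. Every unmasked pair has a scale $s>m/\Lambda$ with $g\le s<2g$. So (4) gives, entrywise,

$$P_t\le4\beta\sum_{s>m/\Lambda}N_s.\tag{5}$$

The entries of $P_t$ are at most $2\beta\Lambda/m\le b/m$. Its row norms are at most $4\beta\sum_{s\ge2m/\Lambda}\sqrt{\beta/s}\le\sqrt{b/m}$. Its row sums are $O(\log n)$, since only scales below $2n$ are needed in (5).

Thus $P_0$ is feasible in Step 2. The spectral norm bound gives $\|A_0-P_0\|=O(\sqrt{\log n/\kappa})\le\xi$. Therefore $\|X-P_0\|\le3\xi$.

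*Concentration.* Condition on all batches before $A_1$; this fixes $X$. Let $y,y'$ be rows $u,v$ of $A_1$, with the coordinates outside $Z\setminus\{u,v\}$ set to zero. All their coordinates are independent and lie in $[0,1/\kappa]$. Let $\bar y,\bar y'$ be their means, and put $\tau=\bar y^{\top}P_0\bar y'$.

By Cauchy–Schwarz, all entries of $X\bar y$ and $X\bar y'$ are at most $b/m$. We apply Chernoff bounds three times.

- Each entry of $Xy'$ is a sum of independent terms of size at most $b/(m\kappa)$. So it is at most $3b/m$.
- The sum $\bar y^\top Xy'$ also has terms of size at most $b/(m\kappa)$. So it is within a factor 2 of $\bar y^\top X\bar y'$, up to an additive $\xi b/m$.
- Given $y'$, the sum $\hat\tau=y^\top Xy'$ has terms of size at most $3b/(m\kappa)$. So it is within a factor 2 of $\bar y^\top Xy'$, up to an additive $3\xi b/m$.

Also $|\bar y^\top X\bar y'-\tau|\le3\xi\|\bar y\|\|\bar y'\|\le3\xi b/m$. The additive errors total at most $17\xi b/m=\tau_0/(16m)$, so
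$$\frac\tau4-\frac{\tau_0}{16m}\le\hat\tau\le4\tau+\frac{\tau_0}{16m}.$$
Hence $\tau\ge\tau_0/m$ implies $(u,v)\in H$, which in turn implies $\tau\ge\tau_0/(64m)$.

*Part (a).* Call a pair with $g\le m$ *spoiled* if it is masked, lies on the diagonal, or appears in one of the batches before $A_1$. Each pair appears among the $J_0$ batches independently, with probability at most $\delta$, and $\delta m\ge\kappa$. So w.h.p. each node is in at most $cm+3\delta\beta m+1\le4c\beta m$ spoiled pairs.

Consider the walks $u,w,w',v$ counted by $W_m^Z(u,v)$. For each of the three steps, at most $\beta m\cdot4c\beta m$ of them have that step spoiled. At most $2\beta m$ have $w=v$ or $w'=u$. Together these are at most $\theta m^2/2$ walks. By (4), each remaining walk contributes at least $(\beta m)^{-3}$ to $\tau$. So $\tau\ge\tau_0/m$.

*Parts (b) and (c).* Let $I_Z$ be the diagonal indicator matrix of $Z$. By (5),
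$$\tau\le(4\beta)^3\sum_{s_1,s_2,s_3>m/\Lambda}(N_{s_1}I_ZN_{s_2}I_ZN_{s_3})(u,v).$$
Each product has row sums at most $\beta^3$ and entries at most $\beta^2/\max_a s_a$. At most $3j^2$ triples have maximum $2^jm/\Lambda$. So the triples with maximum above $\Lambda m$ contribute at most
$$(4\beta)^3\sum_{j>2\log\Lambda}\frac{3j^2\beta^2\Lambda}{2^jm}=O\!\left(\frac{\log^2\Lambda}{\Lambda m}\right)\le\frac{\tau_0}{128m}.$$
If $(u,v)\in H$, the other triples must therefore contribute at least $\tau_0/(128m)$.

There are at most $(2\log\Lambda)^3$ of these other triples, so their contribution, summed over all $v$, is $O(\log^3\Lambda)$. This proves (c). Since $\sum_{s>m/\Lambda}1/s\le\Lambda/m$, their contribution at $(u,v)$ is at most $(4\beta\Lambda/m)^3W^Z_{\Lambda m}(u,v)$. This proves (b) for large $\Lambda$. ∎

### 4.3. Peeling stage: finding the close pairs

**Theorem 4.4.** *Let $g$ be any social distance, let $m^*=O(n)$ be a scale, and let $k\ge C\log n\cdot\log(2m^*/k)$ for a suitable constant $C$. In polynomial time one can compute a symmetric function $\tilde g$ such that w.h.p.:*

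*(a) $\tilde g(u,v)\le g(u,v)$ whenever $g(u,v)\le m^*$.*

*(b) $|\{v:\tilde g(u,v)\le m\}|=O(m)$ for all $u$ and $m$.*

*(c) If $g$ satisfies (1), then $g=O(\tilde g)$ on all pairs.*

*The constants in (b) and (c) depend only on $\beta$.*

*Proof.* Put $\theta=1/(4\beta^4)$. Choose $\Lambda\ge\max\{\Lambda_0,2\beta\}$ with $2\beta C_1\log^3\Lambda\le c\Lambda$. For the scales $m\le\beta m^*$ in increasing order, let $H^{(m)}$ be the output of Algorithm 1 with $Z=V$ and mask
$$M=\bigcup_{s\le\beta m/\Lambda}H^{(s)}.$$
We show by induction that Lemma 4.3 applies at each scale, and that $H^{(m)}$ contains all pairs with $m/(2\beta)<g\le m/\beta$.

Consider a pair with $g\le m/\Lambda$, and let $s$ be the smallest scale with $g\le s$. By the induction hypothesis, the pair lies in $H^{(\beta s)}\subseteq M$. By Lemma 4.3(c) and a geometric sum, $|M(u)|\le2C_1(\beta m/\Lambda)\log^3\Lambda\le cm$. So the lemma applies.

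Now let $u\ne v$ and $m/(2\beta)<g(u,v)\le m/\beta$. The set $R$ from the Groups condition has at least $m/(2\beta^2)$ members, and $g\le m$ on $R\times R$. Thus $W_m(u,v)\ge\theta m^2$, and $(u,v)\in H^{(m)}$.

Finally, put $\tilde g(u,v)=\frac1{2\beta}\min\{s:(u,v)\in H^{(s)}\}$. Part (a) follows from the inductive claim, and part (b) from Lemma 4.3(c). If $g$ satisfies (1), Lemma 4.3(b) gives $g\le\beta^2\Lambda s$ on $H^{(s)}$, which proves (c). ∎

Part (c) already reconstructs a single hierarchy of arbitrary shape. Without (1), a two-sided guarantee is impossible (Theorem 7.2).

We now return to $K$ categories, applying the preceding results with $\beta^2$ in place of $\beta$. Given $\theta$, choose $\Lambda$ so large that the mask $\{\tilde g\le m/\Lambda\}$ meets the hypotheses of Lemma 4.3. Write $\mathrm{Test}(m,\theta,Z)$ for the resulting relation, and put $L(\theta)=\Lambda^4$. For $u\ne v$ and $L=L(\theta)$, we have w.h.p.

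$$W^Z_m(u,v)\ge\theta m^2\ \Longrightarrow\ (u,v)\in\mathrm{Test}(m,\theta,Z)\ \Longrightarrow\ W^Z_{Lm}(u,v)\ge m^2/L.\tag{6}$$

We will make three such calls for each scale $m\le m^*$, all at scales $O(m)$. So it suffices to peel up to scale $O(m^*)$. We take $\delta$ small enough for all four values of $\theta$ in use. From now on we assume that (6) holds for every call; the remaining analysis is deterministic.

### 4.4. Tiling stage: separating the categories

Define the following constants, where $L_a=L(\theta_a)$:
$$\theta_1=\beta^{-4},\qquad\theta_3=(\eta/\beta)^2,\qquad\lambda=\beta^3L_3,\qquad\mu=\beta^3\lambda,$$
$$\nu=\beta\max\{\beta L_1,\mu\},\qquad\theta_2=\frac1{L_1\nu^2},\qquad\gamma=\frac{\eta}{4\beta^3L_3^2}.$$
The numbers $L_a,\lambda,\mu,\nu$ are powers of two. Last, we choose $\varepsilon$ to be a sufficiently small power of two.

> **Algorithm 2: the tiling stage.** Steps 1–4 are performed for each scale $m\le m^*$.
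>
> 1. Compute $H_1=\mathrm{Test}(\beta m,\theta_1,V)$ and $H_2=\mathrm{Test}(\nu m,\theta_2,V)$.
> 2. A *$t$-certificate* for $z$ is a tuple $v_1,\dots,v_t\in H_1(z)\setminus\{z\}$ with $|H_2(v_a)\cap H_2(v_{a'})|\le\gamma m$ for all $a\ne a'$. Let $Z$ be the set of nodes that have a $K$-certificate, and fix one for each.
> 3. Compute $H_3=\mathrm{Test}(\beta m,\theta_3,Z)$.
> 4. For each $z\in Z$ and $a\le K$, create a *tile* $T$ of scale $m$, with *center* $z$ and *core* $S$:
> $$S=(Z\cap H_3(z))\setminus\bigcup_{a'\ne a}H_2(v_{a'}),\qquad T=\{u:|H_3(u)\cap S|\ge\eta m/2\}.$$
> 5. *Link* a tile of scale $m$ and core $S$ to a tile $T'$ of scale $m'\in[m,\beta m]$ if $|S\cap T'|\ge\eta m/2$.
> 6. Output one chart for each connected component of the links. Its value at $(u,v)$ is the smallest scale of a tile of the component that contains both nodes.

If $K$ is not given, we first run Step 1 at all scales. We then use the largest $t\le\beta$ for which some node has a $t$-certificate. Exhaustive search for certificates takes polynomial time.

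### 4.5. Analysis of the tiling stage

Fix a scale $m\le m^*$. We prove three facts: certified nodes have nearly disjoint balls (Lemma 4.5), clean nodes are certified (Lemma 4.6), and every tile lies in a small ball of one category (Lemma 4.8).

**Lemma 4.5.** *No node has a $t$-certificate with $t>K$. A $K$-certificate for $z$ can be renumbered so that $B_i(z,\mu m)\subseteq H_2(v_i)$ for every $i$. Consequently, for all $u,v$ and $i\ne j$,*

$$|Z\cap B_i(u,\beta^2\lambda m)\cap B_j(v,\beta^2\lambda m)|\le\gamma m.\tag{7}$$

*Proof.* Let $v\in H_1(z)\setminus\{z\}$. By (6), there are at least $\beta^2m^2/L_1$ walks $z,w,w',v$ with steps at most $L_1\beta m$. For some category $i$, at least $m^2/L_1$ of them have $w\in B_i(z,L_1\beta m)$. Call one such $i$ the *type* of $v$.

Take any $y\in B_i(z,\mu m)$, and replace $z$ by $y$ at the start of these walks. By (1), all steps are at most $\nu m$. Hence $W_{\nu m}(y,v)\ge\theta_2(\nu m)^2$. By (6) and reflexivity, $B_i(z,\mu m)\subseteq H_2(v)$.

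This ball has at least $m/\beta>\gamma m$ nodes. So the members of a certificate have distinct types, which proves the first two claims.

If the set in (7) contains a node $z$, then by (1) it is contained in $B_i(z,\mu m)\cap B_j(z,\mu m)$. The certificate of $z$ bounds the size of this intersection by $\gamma m$. ∎

**Lemma 4.6.** *Every node that is clean at scale $m$ has a $K$-certificate.*

*Proof.* Let $z$ be clean, and put $s=L_2\nu m$. We may assume that $\beta^7s\le m/\varepsilon$. In this proof, the constants in $O(\cdot)$ do not depend on $\varepsilon$.

Consider a labeled walk of length 8 from $z$ to $z$, with steps at most $s$ and $c_1\ne c_8$. Contract each maximal run of equal labels to one step. By (1), the result is an alternating cycle of some length $2\le\ell\le8$, with steps at most $m/\varepsilon$. Each such cycle arises from at most $2^8(\beta s)^{8-\ell}$ walks. So there are $O(\varepsilon m^7)$ such walks.

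Choose $v_i$ uniformly from $B_i(z,m)\setminus\{z\}$, independently for each $i$. The pairs in $B_i(z,m)$ show that $W_{\beta m}(z,v_i)\ge m^2/\beta^2=\theta_1(\beta m)^2$. Thus $v_i\in H_1(z)$.

Fix $i\neq j$. By (6), each triple $(v_i,y,v_j)$ with $y\in H_2(v_i)\cap H_2(v_j)\setminus\{v_i,v_j\}$ extends to at least $(\nu^2m^2/L_2)^2$ walks
$$z,\ v_i,\ \cdot,\ \cdot,\ y,\ \cdot,\ \cdot,\ v_j,\ z$$
with steps at most $s$, first label $i$ and last label $j$. So there are $O(\varepsilon m^3)$ such triples. There are at least $(m/2\beta)^2$ choices of $(v_i,v_j)$, and hence
$$\mathbb E\sum_{i<j}|H_2(v_i)\cap H_2(v_j)|\le K^2\bigl(2+O(\varepsilon m)\bigr)\le\gamma m.$$
Some choice of $v_1,\dots,v_K$ is therefore a certificate. ∎

In particular, the algorithm finds the correct $K$ whenever some ball is anchored.

**Lemma 4.7.** *Every pair in $H_3$ has $g\le\lambda m$. Conversely, $B\times B\subseteq H_3$ for every anchored ball $B$ of scale $m$.*

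*Proof.* Let $(u,v)\in H_3$ with $u\ne v$, and put $r=L_3\beta m$. By (6), there are at least $\beta^2m^2/L_3$ walks $u,w,w',v$ with steps at most $r$ and $w,w'\in Z$. Fix a labeling of each.

To count the walks with $c_1\ne c_2$, choose $w'$ in at most $K\beta r$ ways and the two labels in at most $K^2$ ways. By (7), there are then at most $\gamma m$ choices for $w$. The case $c_2\ne c_3$ is symmetric. Since $2K^3\beta r\gamma m<\beta^2m^2/L_3$, some walk has three equal labels. Thus $g(u,v)\le\beta^2r=\lambda m$.

For the converse, Lemma 4.6 gives $|B\cap Z|\ge\eta m$. So $W^Z_{\beta m}(u,v)\ge\eta^2m^2=\theta_3(\beta m)^2$ for all $u,v\in B$. ∎

With certificates renumbered as in Lemma 4.5, we say that the tile created from $z$ and $i$ *belongs to category $i$*.

**Lemma 4.8.** *Let $T$ be a tile of scale $m$, with center $z$ and core $S$, that belongs to category $i$.*

*(a) $S\subseteq Z\cap B_i(z,\lambda m)$ and $T\subseteq B_i(z,\beta\lambda m)$.*

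*(b) If $z$ lies in an anchored category-$i$ ball $B$ of scale $m$, then $|S\cap B|\ge\eta m/2$ and $B\subseteq T$.*

*Proof.* (a) Let $y\in S$. By Lemma 4.7, $y\in B_j(z,\lambda m)\subseteq H_2(v_j)$ for some $j$. The definition of $S$ forces $j=i$.

Now let $u\in T$. At least $\eta m/2>K\gamma m$ nodes of $S$ lie in $\bigcup_jB_j(u,\lambda m)$. By (7), each $j\ne i$ accounts for at most $\gamma m$ of them. So $B_i(u,\lambda m)$ meets $S$, and $g_i(u,z)\le\beta\lambda m$.

(b) By Lemma 4.7, $B\subseteq H_3(z)$. Also $B\subseteq B_i(z,\beta m)\subseteq H_2(v_i)$, so each $H_2(v_j)$ with $j\ne i$ contains at most $\gamma m$ nodes of $B$. Thus $|S\cap B|\ge\eta m-K\gamma m\ge\eta m/2$. Every $u\in B$ has $S\cap B\subseteq H_3(u)$, and so lies in $T$. ∎

In the situation of part (b), we call $T$ a *tile of $B$*. By Lemma 4.6, every anchored ball has a tile.

*Proof of Theorem 4.1.* Suppose that a category-$i$ tile of scale $m$ and core $S$ is linked to a category-$j$ tile $T'$ of scale at most $\beta m$ and center $z'$. By Lemma 4.8(a), $T'\subseteq B_j(z',\beta^2\lambda m)$. If $i\ne j$, then (7) gives $|S\cap T'|\le\gamma m<\eta m/2$, a contradiction. So all tiles of a component belong to one category $i$. Two nodes in such a tile of scale $m$ have $g_i\le\beta^2\lambda m$. This proves (a).

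Let $B\subseteq B'$ be adjacent or equal anchored balls. Let $S$ be the core of any tile of $B$, and let $T'$ be any tile of $B'$. By Lemma 4.8(b), $S\cap T'\supseteq S\cap B$ has at least $\eta m/2$ nodes, where $m$ is the scale of $B$. So the two tiles are linked. All tiles of a connected family therefore lie in one component. Since each contains its ball, (b) follows. ∎

### 4.6. From charts to categories

*Proof of Theorem 4.2.* Put $m_1=\varepsilon m^*$ and $m_2=\beta\lambda m_1$. We may assume that $\beta m_2\le m^*$. All balls of scales between $m_1$ and $m^*$ are anchored.

The *domain* of a chart is the union of its tiles of scale $m_1$. Discard the charts with empty domain. We claim that two distinct remaining charts belong to the same category exactly when their domains are disjoint.

A category-$i$ tile of scale $m_1$ with center $z$ is a tile of $B_i(z,m_1)$, and so contains that ball. By hypothesis, domains from different categories therefore intersect.

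Conversely, suppose that two category-$i$ tiles of scale $m_1$, with centers $z$ and $z'$, share a node $u$. Then $g_i(u,z)\le m_2$ by Lemma 4.8(a). So $B_i(z,m_1)$ is connected through concentric balls to $B_i(z,m_2)$, which is contained in $B_i(u,\beta m_2)$. The same holds for $z'$. Hence the two tiles lie in one chart, which proves the claim.

The algorithm can thus sort the remaining charts into $K$ classes, one for each category. Let $\hat g_i$ be the minimum of $m^*$ and the charts of class $i$. The lower bound is Theorem 4.1(a).

For the upper bound, let $m$ be the smallest scale that is at least $\max\{g_i(u,v),\rho_i(u)\}$. Then $m\le\max\{2g_i(u,v),\rho_i(u)\}$. If $m>m^*$, then $\hat g_i(u,v)\le m$ trivially. Otherwise, $B_i(u,m)$ is anchored and is connected to $B_i(u,m_1)$. Its chart was not discarded, so again $\hat g_i(u,v)\le m$. Exchanging $u$ and $v$ completes the proof. ∎

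## 5. Localized violations of disjointness

We now consider the model of [1]. The number $K$ is known, and category $i$ is a torus with metric $\mathcal D_i$, dimension $d_i$ and near-uniform density. Put $r_i=k^{1/d_i}$. For a large constant $C'$, call a node $x$ *violating* if
$$|B_i(x,C'k)\cap B_j(x,C'k)|>k/C'\quad\text{for some }i\ne j.$$
Let $F$ be the set of violating nodes. Local Category-Disjointness implies $F=\emptyset$ when $k$ is polylogarithmic and $k/\log n$ is large enough.

**Theorem 5.1.** *Let $k\ge C'\log n$, and let $F$ be arbitrary. There is a set $F^+$ of $O(|F|)$ nodes, each within two steps of social distance $O(k)$ from $F$, with the following property. A polynomial-time algorithm outputs graphs on $V$ such that w.h.p. each belongs to one category, and:*

*(a) Every edge of a graph belonging to $i$ has $\mathcal D_i$-length $O(r_i)$.*

*(b) Every connected component of the graph $\{\mathcal D_i\le r_i\}$ on $V\setminus F^+$ is a subgraph of an output graph belonging to $i$.*

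*If $F=\emptyset$, there are exactly $K$ output graphs.*

Thus $r_i$ times the hop distance never underestimates $\mathcal D_i$ by more than a constant factor. The only cost of a violation is the detour needed to avoid $F^+$. For $F=\emptyset$, this is the guarantee of [1]: constant distortion and additive error $O(r_i)$.

*Proof.* Apply Theorem 4.1 with $\eta=1/(2\beta)$ and $m^*=\beta k$. For each chart, output the graph $\{\hat g\le k\}$. Let $F^+$ be the set of centers of unanchored balls of scale at most $m^*$.

Fix a scale $m\le m^*$, and put $s=m/\varepsilon$. We may assume that $\beta s\le C'k$. We claim that $z$ is clean if each $B_i(z,s)$ contains at most $k/C'$ violating nodes.

To count alternating cycles at $z$, first choose the labels and then $x_{\ell-1},\dots,x_2$. This can be done in at most $K^\ell(\beta s)^{\ell-2}$ ways. Then $x_1$ lies in $B_{c_1}(z,s)\cap B_{c_2}(x_2,s)$. This set has at most $k/C'$ nodes: either all its nodes are violating, or it lies in $B_{c_1}(x,\beta s)\cap B_{c_2}(x,\beta s)$ for a non-violating $x$. For large $C'$, the total is at most $\varepsilon m^{\ell-1}$, as claimed.

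Each violating node lies in at most $\beta s$ balls of radius $s$ in each category. By double counting, $O(|F|)$ nodes are unclean. An unanchored ball contains at least $m/(2\beta)$ unclean nodes, so a second double count gives $|F^+|=O(|F|)$. The same two steps lead from each node of $F^+$ to $F$.

Part (a) is Theorem 4.1(a). For (b), note that $\mathcal D_i(x,y)\le r_i$ implies $y\in B_i(x,k)$ and $B_i(y,k)\subseteq B_i(x,\beta k)$. So the category-$i$ balls centered in one component form a connected family, and Theorem 4.1(b) applies.

If $F=\emptyset$, the balls of each category form one connected family, and every tile is a tile of the ball around its center. Hence there is exactly one chart for each category. ∎

## 6. Adversarial categories and random permutations

We next prove Theorem 1.1. Start with arbitrary categories $g_1,\dots,g_K$. Put each node into a set $Y$ independently with probability $\alpha$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform permutations of $Y$, extended by the identity outside $Y$. The graph is generated from the categories $g_i'(u,v)=g_i(\sigma_iu,\sigma_iv)$, whose balls we denote by $B'_i$.

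**Theorem 6.1.** *For all constants $\alpha>0$ and $\beta$, there is a constant $C$ such that the following holds for $k\ge C\log^2n$. Given only the graph and $\alpha,\beta,k$, a polynomial-time algorithm w.h.p. outputs $K$ functions that satisfy, after renumbering,*
$$g'_i(u,v)/C\le\hat g_i(u,v)\le2g'_i(u,v)\qquad\text{for all }i,u,v.$$

*Proof.* Put $\eta=\alpha/(4\beta)$, and take $\varepsilon$ from Theorem 4.1. Let $m^*$ be the largest scale that is at most $c_0n$, for a small constant $c_0$. By Chernoff bounds, $|Y|\ge2\eta n$, and every ball of scale $m\le m^*$ contains at least $2\eta m$ nodes of $Y$. The permutations preserve this property. We fix $Y$ and verify the hypotheses of Theorem 4.2 with $\rho_i\equiv k$. Since $m^*=\Omega(n)$, this suffices.

Fix a scale $m\le m^*$, and put $s=m/\varepsilon$. We use the following observation, for constants $C_2,\zeta>0$ that are chosen before $c_0$.

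$(*)$ Condition on all permutations except $\sigma_j$. Fix at most $\beta s$ nodes $z\in Y$, and for each of them a set $\Phi_z$ of at most $C_2m$ positions. Then w.h.p. at most $\zeta m$ of these nodes have $\sigma_jz\in\Phi_z$.

To see this, reveal the values $\sigma_jz$ one at a time. Each is uniform over at least $\eta n$ positions, so it falls in $\Phi_z$ with probability at most $C_2c_0/\eta$. For small $c_0$, the count is dominated by a binomial variable of mean at most $\zeta m/4$. Chernoff bounds now give $(*)$.

We divide the alternating cycles at a node $z$, with steps at most $s$, into two kinds.

*Cycles with some $x_a\in Y$, where $0<a<\ell$.* Apply $(*)$ to the nodes of $Y\cap B'_i(u,s)$, with all $\Phi_z$ equal to one ball $B_j(x,s)$. A union bound over $u,x$ and $i\neq j$ gives
$$|Y\cap B'_i(u,s)\cap B'_j(v,s)|\le\zeta m\qquad\text{for all }u,v\text{ and }i\ne j.$$
To count the cycles, choose $a$ and the labels, then the nodes before and after $x_a$ working away from $z$, and finally $x_a$. This gives at most $\ell K^\ell(\beta s)^{\ell-2}\zeta m$ cycles, which is at most $\varepsilon m^{\ell-1}/2$ for small $\zeta$.

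*Cycles with $x_1,\dots,x_{\ell-1}\notin Y$.* These inner nodes keep their original positions. So the number of such cycles with first label $i$ and last label $j$ is $f_{ij\ell}(\sigma_iz,\sigma_jz)$, where $f_{ij\ell}(x,x')$ counts the corresponding walks from $x$ to $x'$ in the original instance. This function does not depend on the permutations. It satisfies
$$f_{ij\ell}(x,x')=f_{ji\ell}(x',x),\qquad\sum_{x'}f_{ij\ell}(x,x')\le(K\beta s)^\ell.$$
Call $x'$ *forbidden* for $x$ if $f_{ij\ell}(x,x')>\varepsilon m^{\ell-1}/(2K^2)$. For a suitable $C_2$, at most $C_2m$ positions are forbidden for each $x$.

Fix a scale-$m$ ball $B$ of some category $h$ in the shuffled instance. Each unordered pair $\{i,j\}$ has a member different from $h$, say $j$. Apply $(*)$ to the nodes of $Y\cap B$, with $\Phi_z$ the set of positions forbidden for $\sigma_iz$. Over all pairs and lengths, at most $7K^2\zeta m\le\eta m$ nodes receive a forbidden position. Each other node of $Y\cap B$ has at most $\varepsilon m^{\ell-1}/2$ cycles of the second kind, and so is clean. Hence $B$ is anchored.

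Finally, put $m_1=\varepsilon m^*$. Consider two balls of scale $m_1$ around fixed positions in different categories. They share no node of $Y$ with probability at most $(1-2\eta m_1/n)^{2\eta m_1}=e^{-\Omega(n)}$. A union bound completes the proof. ∎

## 7. Lower bounds

We show that the additive term in Theorem 4.2 and the one-sided form of Theorem 4.4 are both necessary. Let $V=\{0,1\}^h$, let $k\ge2$ be a power of two, and let $p_{uv}=k/g(u,v)$. For $u\ne v$, put $g_0(u,v)=\max\{k,2^t\}$, where $t$ is the last coordinate in which $u$ and $v$ differ. This is a balanced binary hierarchy. For a permutation $\pi$ of $V$, write $g_0^\pi(u,v)=g_0(\pi u,\pi v)$.

**Theorem 7.1.** *Let $\rho$ be a power of two with $k\le\rho\le c_1n$, for a small constant $c_1$. There are two instances with $K=2$ that generate the same random graph. Both satisfy the geometric hypotheses of Theorem 4.2, with $m^*=\Theta(n)$ and $\rho_i(u)=O(\rho)$. If $Ck+\Delta<\rho/C$, then no output satisfies $g_i/C\le\hat g_i\le Cg_i+\Delta$ for both instances, even up to renumbering.*

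*Proof.* Let $Q$ be the subcube of size $\rho$ in which all but the first $\log\rho$ coordinates are zero. Let $\pi$ reverse the order of all $h$ coordinates. Modify $\pi$ on at most $2\rho$ nodes, including those of $Q$, so that on $Q$ it reverses just the first $\log\rho$ coordinates.

The first instance has categories $g_0$ and $g_0^\pi$. The set $Q$ is a ball in both. The second instance exchanges the two categories on $Q\times Q$. It again consists of two binary hierarchies, and it has the same minimum $g$.

In either instance, two balls of scale $s\le n$ from different categories share at most $1+s^2/n+2\rho$ nodes. If $s\ge\sqrt n$, they share at least $s^2/n-2\rho$. Counting cycles as in Section 5 shows that every node is clean at all scales between a large multiple of $\rho$ and a small multiple of $n$. So the hypotheses of Theorem 4.2 hold.

Choose a pair $u,v\in Q$ and a pair $x,y$ of unmodified nodes, each differing only in the first coordinate. In both instances, $g_1(x,y)=k$ and $g_2(x,y)=n$. So exactly one function of a valid output is below $\rho/C$ at $(x,y)$, and it must estimate category 1. At $(u,v)$, this function must be below $\rho/C$ in the first instance and at least $\rho/C$ in the second. ∎

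**Theorem 7.2.** *Even for $K=2$, no algorithm can, on every instance, estimate $g$ on all pairs within a factor $n^{1/5}$ with probability at least $2/3$.*

*Proof.* Let $h$ be even. Choose nodes $a,a',b,b'$ with $g_0(a',b')=\sqrt n$ and the other five distances at least $n/2$. Let $\sigma$ exchange $a$ and $a'$, and let $\pi$ exchange $b$ and $b'$.

Compare the instances $(g_0^\sigma,g_0^\pi)$ and $(g_0^{\sigma\pi},g_0)$. Their social distances agree except on the four pairs in $\{a,a'\}\times\{b,b'\}$, where both are at least $\sqrt n$. So the two random graphs have total variation distance at most $4k/\sqrt n=o(1)$. However, $g(a,b)\ge n/2$ in the first instance, and $g(a,b)=\sqrt n$ in the second. ∎

## 8. Conclusions

The categories of a multiplex network can be separated without knowing their geometry. They need to look different only at a small fraction of the nodes, and the algorithm can identify such nodes itself. Where there are too few of them, it loses resolution but does not confuse the categories. Several questions remain.

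1. Can the running time be made near-linear for general host spaces?
2. Does degree $O(\log^2n)$ suffice when all scales must be examined? Our extra factor comes only from using new edges at each scale.
3. Can the method handle heavy-tailed degrees that differ between categories?
4. Our additive error is optimal in the worst case, but an unanchored ball may still be identifiable in a particular instance. Which balls are identifiable?
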